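# Proper Monotone Learning: Optimal Burn-in via Sample Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of Viering, Mey and Loog on learners whose expected risk never increases beyond a fixed sample size, the *burn-in*, when the learner must return a member of the given hypothesis set. We first turn any randomized compression scheme that uses $k$ examples into a proper learner that is monotone from $k$ examples on, for every bounded loss and every distribution. We then determine the worst-case burn-in exactly for two broad families. For classes of finite Littlestone dimension, it is the VC dimension. For o-minimally definable losses with $p$ parameters, which include neural networks, it is $p+1$. In both cases the excess risk is $O(\sqrt{\log n/n})$. We also prove a converse, deriving compression from monotonicity, and show that for arbitrary bounded losses and discrete distributions the problem is independent of ZFC.

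## 1. Introduction

Practitioners collect more data in the expectation that their models will improve. Standard guarantees do not justify this expectation: an upper bound on the risk decreases with the sample size, but the risk itself need not. Least squares can become worse as examples are added (Nakkiran et al., 2021), and the learning curve of empirical risk minimization can oscillate without end (Loog et al., 2019).

The study of *monotone* learners goes back to Devroye et al. (1996). Viering et al. (2019) posed as an open problem whether non-monotone behavior can provably be avoided when learning a fixed hypothesis set under a general loss. In their framework (see also Loog et al., 2019), the expected risk should be non-increasing for every distribution, from some distribution-independent sample size on. We call that sample size the *burn-in*.

Mhammedi (2021) gave learners for bounded losses that are monotone with high probability, or in expectation up to an additive term. Pestov (2022) obtained exact monotonicity for a universally consistent binary classifier. Bousquet et al. (2022) then showed that any multi-class learner can be made exactly monotone for the zero-one loss, at an additive cost of $O(\sqrt{\log n/n})$.

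However, their learner sometimes returns a hypothesis with permuted labels, so in general it leaves the hypothesis set. For clustering, dimension reduction or decision problems, there may be no labels to permute and no hypotheses outside the set. This leaves the following question: when can a *proper* learner be exactly monotone, and how long a burn-in does it need?

**Our contributions.** We answer this question by relating it to sample compression.

- We construct a proper monotone learner from any randomized compression scheme. Its burn-in is the number of examples that the scheme uses (Section 3).
- We prove that every class of finite Littlestone dimension has burn-in at most its VC dimension, and that every definable loss with $p$ parameters has burn-in at most $p+1$. Both values are attained (Section 4). The first result rests on a new compression theorem for Littlestone classes.
- We show that compression is necessary for classes in which each hypothesis has a private point. We also show that, for arbitrary losses and discrete distributions, the optimal burn-in is determined by the cardinality of the continuum (Section 5).
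- We give excess risk bounds whose dependence on $n$ is optimal up to a factor of $\sqrt{\log n}$ (Section 6).

Appendix A describes the origins of the techniques we use. We begin with notation.

## 2. Preliminaries

Let $\mathcal Z$ be an example space, $\mathcal H$ a nonempty hypothesis set, and $\ell\colon\mathcal H\times\mathcal Z\to[0,1]$ a measurable loss. For a distribution $D$ over $\mathcal Z$, let
$$\mathcal E_D(h)=\mathbb E_{z\sim D}[\ell(h,z)],\qquad \mathcal E_D^*=\inf_{h\in\mathcal H}\mathcal E_D(h).$$
We extend $\ell$ and $\mathcal E_D$ linearly to finite measures on $\mathcal H$.

A *proper learner* $A$ maps each sample $S\in\mathcal Z^n$, $n\ge0$, measurably to a distribution $A(S)$ over $\mathcal H$, from which its output is drawn. Its learning curve is
$$R_A(n,D)=\mathbb E_{S\sim D^n}[\mathcal E_D(A(S))].$$
The learner is *monotone from $k$* if $R_A(n+1,D)\le R_A(n,D)$ for all $n\ge k$ and all $D$. It is *consistent* if $R_A(n,D)\to\mathcal E_D^*$ for all $D$, and *PAC* if this convergence is uniform in $D$. The *burn-in* $N(\mathcal H)$ is the least $k$ such that some proper PAC learner is monotone from $k$, and is infinite if there is no such $k$.

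Let $\widehat{\mathcal E}_S$ denote the empirical risk, and define
$$u(t)=\sup_{m\ge t}\ \sup_D\ \mathbb E_{S\sim D^m}\Big[\sup_{h\in\mathcal H}\big|\mathcal E_D(h)-\widehat{\mathcal E}_S(h)\big|\Big].$$
If the functions $\ell(h,\cdot)$ have pseudo-dimension at most $d$, with $d\ge1$, then $u(t)=O(\sqrt{d/t})$ (van der Vaart and Wellner, 1996).

For a *binary class* $\mathcal H\subseteq\{0,1\}^{\mathcal X}$, we take $\mathcal Z=\mathcal X\times\{0,1\}$ and the zero-one loss. Every nonempty class has *Littlestone dimension* at least $0$. It has Littlestone dimension at least $r+1$ if some $x$ splits it into two classes of dimension at least $r$ (Littlestone, 1988). This dimension is never smaller than the VC dimension.

## 3. General monotone learners

We first define the form of compression that we need. A *$k$-point sampler* is a measurable map $B$ from $\mathcal Z^k$ to distributions over $\mathcal H$. For $S=(z_1,\dots,z_m)$ with $m\ge k$, let $B_S$ be the average of $B(z_{i_1},\dots,z_{i_k})$ over all tuples of distinct indices.

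**Definition 1.** Let $b$ be a finite non-decreasing function. A $k$-point sampler $B$ is a *$k$-point scheme with code length $b$* if, for all $m\ge\max(k,1)$, $S\in\mathcal Z^m$ and $h\in\mathcal H$,
$$B_S\Big(\Big\{h' : \max_{i\le m}|\ell(h',z_i)-\ell(h,z_i)|<\tfrac1m\Big\}\Big)\ge e^{-b(m)}.$$
We denote by $\kappa(\mathcal H)$ the least $k$ for which such a scheme exists.

This is proper sample compression with $k$ examples, in which the side information is guessed at random and may grow with $m$.

Our learner combines two observations. First, for an i.i.d. sample $S$,
$$\mathbb E[\mathcal E_D(B_S)]=\mathbb E[\mathcal E_D(B(z_1,\dots,z_k))]. \tag{1}$$
Thus the learner can replace a draw based on $k$ examples by the much richer mixture $B_S$ at no cost. Second, the update
$$q_t(dh)=\big(1+\eta\,[\ell(q_{t-1},z)-\ell(h,z)]\big)\,q_{t-1}(dh), \tag{2}$$
performed on a fresh example $z$, never increases the expected risk.

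**The learner.** Let $K=\max(k,1)$ and $T_j=2^jK$. Choose integers $K\le m_j\le T_j$ and step sizes $\eta_j\in(0,1/2]$. Set aside the first $k$ examples, and let $P_0$ be the zero measure on $\mathcal H$. Stage $j\ge1$ is allotted the next $2T_j$ examples and proceeds as follows.

1. Let $S_j$ consist of the first $m_j$ of them, and set $q_0=(P_{j-1}+2^{-j}B_{S_j})/(1-2^{-j})$.
2. Apply (2), with step size $\eta_j$, to each of the last $T_j$ of them.
3. Set $P_j=(1-2^{-j})\,q_{T_j}$.

Given $n\ge k$ examples, the learner returns the distribution $P_j+2^{-j}B(z_1,\dots,z_k)$, where $j\ge0$ is the number of completed stages. For $n<k$, it returns a fixed hypothesis.

**Theorem 2 (Compression implies monotonicity).** *For every $k$-point sampler and all choices of $m_j$ and $\eta_j$, this learner is proper and monotone from $k$. If the sampler is a scheme and $u(t)\to0$, the parameters can be chosen so that the learner is PAC. In particular, $N(\mathcal H)\le\kappa(\mathcal H)$ whenever $u(t)\to0$.*

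Appendix B contains the proof. The code length affects only the rate of learning and has no effect on the burn-in.

## 4. Optimal burn-in

We now construct schemes that use as few examples as possible.

**Littlestone classes.** As Bousquet et al. (2022) recall, a textbook heuristic holds that learning curves begin to decrease once the sample size passes the VC dimension (Shalev-Shwartz and Ben-David, 2014). Our main theorem shows that, for online learnable classes, a proper learner can achieve exactly this, and that in the worst case none can start earlier.

**Theorem 3 (Burn-in of Littlestone classes).** *Let $\mathcal H$ be a binary class on a countable domain, with VC dimension $d\ge1$ and Littlestone dimension $L<\infty$. Then $\mathcal H$ has a $d$-point scheme with code length*
$$b(m)=(d+2)\ln(2m)+3(L+1)^2\ln\big(2(L+1)^2m\big),$$
*and $N(\mathcal H)\le d$. For every $d\ge1$, some such class has $N(\mathcal H)=d$.*

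The number of examples is $d$ even when $L$ is far larger. Countability serves only to ensure measurability, and the bound does not depend on the size of the domain.

We prove the theorem in Appendix C. We add approximate limit points to $\mathcal H$ and arrange them in levels. On the enlarged class, we build a triangular system of functions in which every monomial of degree at most $d$ has a short expansion. The indicator of consistency with a sample is a polynomial of degree at most $d$. Its leading term in the triangular system identifies a consistent hypothesis, and that term must come from one of the monomials.

**Parametric models.** A loss is *definable with $p$ parameters* if $\mathcal H\subseteq\mathbb R^p$, $\mathcal Z$ is a subset of a Euclidean space, and the graph of $\ell$ is definable in an o-minimal expansion of the real field. This covers every bounded loss computed by a fixed finite sequence of arithmetic operations, comparisons, exponentials and logarithms (Wilkie, 1996). Examples include networks of fixed architecture with ReLU, sigmoid or softmax units, under zero-one or clipped losses. The loss need not be continuous, and the parameters need not be bounded.

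**Theorem 4 (Burn-in of definable losses).** *If $\ell$ is definable with $p\ge1$ parameters, then $\mathcal H$ has a $(p+1)$-point scheme with code length $b(m)=(3p+5)\ln(3m)+O_\ell(1)$, and $N(\mathcal H)\le p+1$. For every $p\ge1$, some semi-algebraic binary class with $p$ parameters has $N(\mathcal H)=p+1$.*

The proof, in Appendix D, uses $p$ examples to specify a curve that eventually stays among the parameters fitting the sample. One more example specifies how far to move along that curve. Table 1 collects the resulting guarantees.

| Family | Worst-case burn-in | Excess risk |
|---|---|---|
| VC dimension $d$, Littlestone dimension $L<\infty$ | $d$ | $O\big(L\sqrt{\ln(2n)/n}\big)$ |
| Definable loss, $p$ parameters | $p+1$ | $O\big(\sqrt{(p\ln(2n)+c_\ell)/n}\big)$ |

*Table 1: Guarantees for proper monotone learners. The rates follow from Theorem 8. The constant $c_\ell$ depends only on the loss.*

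## 5. Necessity of compression

Our lower bounds all follow from one invariance property. For a distribution $\mu$ over $\mathcal X$, let $D_\mu$ be the distribution that draws $x$ from $\mu$ and attaches an independent uniform label in $\{0,1\}$.

**Lemma 5.** *Suppose that hypotheses map $\mathcal X$ to $[0,1]$ and that $\ell(h,(x,y))=|h(x)-y|$ for $y\in\{0,1\}$. Let $A$ be monotone from $k$, and let $a_n(x)=\mathbb E[h(x)]$, where $S\sim D_\mu^n$ and $h\sim A(S)$. Then $a_n(x)=a_k(x)$ for all $x\in\mathcal X$ and $n\ge k$. If the $n$ inputs are instead labeled by a fixed function, then $\mathbb E[h(x)]\le2^na_k(x)$.*

*Proof.* Let $D$ put mass $\delta>0$ on $(x,y)$ and otherwise follow $D_\mu$. Then $\mathcal E_D(h)=(1-\delta)/2+\delta|h(x)-y|$. So the expectation of $|h(x)-y|$ under training on $D$ is non-increasing for $n\ge k$. Letting $\delta\to0$ gives the same conclusion under training on $D_\mu$. Taking both $y=0$ and $y=1$ shows that $a_n(x)$ is constant. Finally, given the inputs, uniform labels match any prescribed labels with probability $2^{-n}$. ∎

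A *private point* of a binary hypothesis $h\in\mathcal H$ is an input at which $h$ equals $1$ and every other member of $\mathcal H$ equals $0$.

**Theorem 6 (Monotonicity implies compression).** *Let $\mathcal H$ be a binary class of finite VC dimension on a countable domain, in which every hypothesis has a private point. Then $N(\mathcal H)=\kappa(\mathcal H)$.*

Adding a private point for each hypothesis does not change a VC dimension $d\ge1$, since no shattered set of size two or more contains such a point. A scheme for the extended class is also a scheme for the original one. Hence, among countable classes on countable domains, all classes of VC dimension $d$ satisfy $N(\mathcal H)\le k$ if and only if they all satisfy $\kappa(\mathcal H)\le k$.

The same link determines what is possible for arbitrary losses. In the *discrete setting*, all distributions over $\mathcal Z$ and $\mathcal H$ are countably supported, and no measurability condition is imposed.

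**Theorem 7 (Arbitrary bounded losses).** *In the discrete setting, the following are equivalent for each $k\ge1$.*

1. *Every bounded loss on $\mathcal Z=\mathbb R$, with any hypothesis set, admits a consistent proper learner that is monotone from $k$.*
2. *$2^{\aleph_0}\le\aleph_k$.*

*Moreover, there is one fixed loss, with $u(t)\le2/\sqrt t$, that admits such a learner only if $2^{\aleph_0}\le\aleph_k$.*

Thus a burn-in of one example always suffices if and only if the continuum hypothesis holds. If $2^{\aleph_0}>\aleph_\omega$, a problem learnable by empirical risk minimization admits no finite burn-in. Both situations are consistent with ZFC, provided that ZFC is consistent. Theorems 6 and 7 are proved in Appendix E.

## 6. Learning bounds

The next result quantifies the cost of the side information.

**Theorem 8 (Learning bound).** *Let $B$ be a $k$-point scheme with code length $b$. Run the learner of Section 3 with $m_j=T_j$ and $\eta_j=\min\{1/2,\sqrt{(b(m_j)+j)/T_j}\}$. Then, for all $n\ge1$ and all $D$,*
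$$R_A(n,D)-\mathcal E_D^*\le2u(n/8)+6\sqrt{\frac{b(n)+\log_2n}{n}}+\frac{16\max(k,1)}{n}.$$

See Appendix B for the proof. Substituting the code lengths of Theorems 3 and 4 gives Table 1. Already for two binary hypotheses, the minimax excess risk is of order $n^{-1/2}$. In these families, being both proper and exactly monotone therefore costs at most a factor of $\sqrt{\log n}$ in the worst-case dependence on $n$.

## 7. Conclusion

We related proper monotone learning to sample compression in both directions. This gave the exact worst-case burn-in for Littlestone classes and for definable parametric models, and an independence result for arbitrary losses. We have not determined whether every class of finite VC dimension has finite burn-in. For countable classes, Theorem 6 makes this equivalent to a question about proper compression. Our learners are randomized, and we make no claim of computational efficiency.

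## References

- S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.
- T. Börgers, A. Morales and R. Sarin. Expedient and monotone learning rules. *Econometrica*, 2004.
- O. Bousquet, A. Daniely, H. Kaplan, Y. Mansour, S. Moran and U. Stemmer. Monotone learning. *COLT*, 2022.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
- L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Mathematical Journal*, 1996.
- R. Freeman, D. Pennock, C. Podimata and J. Wortman Vaughan. No-regret and incentive-compatible online learning. *ICML*, 2020.
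- B. Ghazi, N. Golowich, R. Kumar and P. Manurangsi. Sample-efficient proper PAC learning with approximate differential privacy. *STOC*, 2021.
- L. Gurvits. Linear algebraic proofs of VC-dimension based inequalities. *EuroCOLT*, 1997.
- H. Johnson and M. Laskowski. Compression schemes, stable definable families, and o-minimal structures. *Discrete & Computational Geometry*, 2010.
- K. Kuratowski. Sur une caractérisation des alephs. *Fundamenta Mathematicae*, 1951.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- N. Littlestone and M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
- M. Loog and T. Viering. A survey of learning curves with bad behavior. arXiv:2211.14061, 2022.
- M. Loog, T. Viering and A. Mey. Minimizers of the empirical risk and risk monotonicity. *NeurIPS*, 2019.
- M. Malliaris and S. Shelah. Regularity lemmas for stable graphs. *Transactions of the AMS*, 2014.
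- Z. Mhammedi. Risk monotonicity in statistical learning. *NeurIPS*, 2021.
- S. Moran and A. Yehudayoff. Sample compression schemes for VC classes. *Journal of the ACM*, 2016.
- P. Nakkiran, P. Venkat, S. Kakade and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.
- V. Pestov. A universally consistent learning rule with a universally monotone error. *JMLR*, 2022.
- S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.
- R. Smolensky. Well-known bound for the VC-dimension made easy. *Computational Complexity*, 1997.
- A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- T. Viering, A. Mey and M. Loog. Open problem: Monotonicity of learning. *COLT*, 2019.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 1996.

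## Appendix A. Related work

The closest results are those of Bousquet et al. (2022), which are exact but improper and specific to the zero-one loss, and of Mhammedi (2021), which cover bounded losses but do not give exact monotonicity in expectation. Loog and Viering (2022) list the extension to other losses as open. Like Pestov (2022) and Bousquet et al., we process the sample in growing blocks.

The update (2) is a replicator rule. That such rules improve performance in expectation is classical (see Börgers et al., 2004). Freeman et al. (2020) analyze the same update for expert advice, and our regret calculation follows the analysis of Prod by Cesa-Bianchi et al. (2007).

Sample compression is due to Littlestone and Warmuth (1986). Moran and Yehudayoff (2016) gave improper schemes of size exponential in the VC dimension. Johnson and Laskowski (2010) gave schemes for stable and o-minimal families, whose reconstructions need not belong to the class. Our induction on parameters in Appendix D is in the style of their work.

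In Appendix C, Lemma 10(c) is the argument of Malliaris and Shelah (2014) for finding good sets, and the levels are a finitary version of the Cantor–Bendixson derivative. Ghazi et al. (2021) use related improper representatives of Littlestone classes. Low-degree interpolation on VC classes is due to Gurvits (1997) and Smolensky (1997). The use of compression to tie learning to the size of the continuum is due to Ben-David et al. (2019).

## Appendix B. Proof of the guarantees for the general learner (Theorems 2 and 8)

### B.1 Analysis of one stage

**Lemma 9.** *Fix a distribution $q_0$ and $\eta\in(0,1/2]$, and apply (2) to $T$ independent examples from $D$. Then $\mathbb E[\mathcal E_D(q_t)]$ is non-increasing in $t$. For every measurable $G$ with $q_0(G)>0$,*
$$\mathbb E[\mathcal E_D(q_T)]\le\mathcal E_D\big(q_0(\cdot\mid G)\big)+\frac{\ln(1/q_0(G))}{\eta T}+\eta.$$

*Proof.* Let $v_t(h)=\ell(q_{t-1},z_t)-\ell(h,z_t)\in[-1,1]$. Its mean under $q_{t-1}$ is zero, so $q_t$ is a probability measure. Averaging over $z_t$ gives
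$$\mathbb E[\mathcal E_D(q_t)\mid q_{t-1}]=\mathcal E_D(q_{t-1})-\eta\operatorname{Var}_{h\sim q_{t-1}}(\mathcal E_D(h)),$$
which proves the first claim.

Let $\rho=q_0(\cdot\mid G)$. Then $1\ge q_T(G)=q_0(G)\int\prod_t(1+\eta v_t)\,d\rho$. By Jensen's inequality and the bound $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,
$$\eta\sum_{t=1}^T\int v_t\,d\rho\le\ln(1/q_0(G))+\eta^2T.$$
The $t$-th integral has expectation $\mathbb E[\mathcal E_D(q_{t-1})]-\mathcal E_D(\rho)$, which is at least $\mathbb E[\mathcal E_D(q_T)]-\mathcal E_D(\rho)$. Dividing by $\eta T$ proves the second claim. ∎

### B.2 Monotonicity

Let $\beta$ be the common value in (1), and let $R_j$ be the expected risk after $j$ stages. Since $P_{j-1}$ has mass $1-2^{-(j-1)}$, the measure $q_0$ of stage $j$ is a probability measure. By (1) and Lemma 9,
$$\begin{aligned}
R_{j-1}&=\mathbb E[\mathcal E_D(P_{j-1})]+2^{-(j-1)}\beta\\
&=(1-2^{-j})\,\mathbb E[\mathcal E_D(q_0)]+2^{-j}\beta\\
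&\ge(1-2^{-j})\,\mathbb E[\mathcal E_D(q_{T_j})]+2^{-j}\beta=R_j.
\end{aligned}$$
The learning curve is constant between completions of stages, so the learner is monotone from $k$.

### B.3 Excess risk

Fix $h\in\mathcal H$, and let $G$ be the set in Definition 1 for $h$ and $S_j$. Since $q_0\ge2^{-j}B_{S_j}$, we have $\ln(1/q_0(G))\le b(m_j)+j$. Every member of $G$ has risk at most
$$\mathcal E_D(h)+\frac1{m_j}+2\sup_{h'}\big|\mathcal E_D(h')-\widehat{\mathcal E}_{S_j}(h')\big|.$$
Apply Lemma 9 conditionally on all examples up to and including $S_j$, with $\eta_j=\min\{1/2,\sqrt{(b(m_j)+j)/T_j}\}$. Taking expectations and then the infimum over $h$ gives
$$R_j-\mathcal E_D^*\le2u(m_j)+\frac1{m_j}+2\sqrt{\frac{b(m_j)+j}{T_j}}+2^{-j}. \tag{3}$$
If the square root exceeds $1/2$, this bound holds trivially.

Choosing $m_j\to\infty$ slowly enough that $b(m_j)/T_j\to0$ completes the proof of Theorem 2.

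Theorem 8 is trivial when no stage is complete, since then $n<5K$. Stage $j\ge1$ ends after $k+4T_j-4K$ examples, a number between $2T_j$ and $4T_j$. So if exactly $j\ge1$ stages are complete, then $n/8\le T_j\le n$. It follows that $j\le\log_2n$ and $1/T_j+2^{-j}\le16K/n$. Substituting into (3) with $m_j=T_j$ gives the bound. ∎

## Appendix C. Proof of the burn-in of Littlestone classes (Theorem 3)

### C.1 Levels

Fix $m\ge1$ and let $s=2(L+1)^2m$. A function $f\in\{0,1\}^{\mathcal X}$ is a *center* of a finite set $F\subseteq\{0,1\}^{\mathcal X}$ if $|F|\ge2$ and, at each $x$, fewer than $|F|/s$ members of $F$ differ from $f$.

Let $\mathcal K_0=\mathcal H$, and let $\mathcal K_{i+1}$ be the set of centers of subsets of $\mathcal K_i$. Put $\mathcal K=\mathcal K_0\cup\dots\cup\mathcal K_L$. The levels need not be disjoint.

**Lemma 10.** *The following statements hold.*

*(a) For each $f\in\mathcal K$, there is a finitely supported distribution $\pi_f$ on $\mathcal H$ such that, on any given set of at most $(L+1)m$ inputs, $h\sim\pi_f$ agrees with $f$ with probability at least $1/2$. In particular, $\mathcal K$ has Littlestone dimension $L$.*

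*(b) $\mathcal K_{L+1}$ is empty.*

*(c) Every subset of $\mathcal K$ with at least $2s^L$ members contains a subset that has a center.*

*Proof.* (a) For $f\in\mathcal K_i$, we construct a distribution whose draw differs from $f$ at each fixed $x$ with probability at most $i/s$. For $i=0$, take the point mass at $f$. For a center of $F\subseteq\mathcal K_i$, average the distributions of the members of $F$, which adds at most $1/s$ to the error. A union bound proves the first claim. Consequently, any pattern on at most $L+1$ inputs that is realized by $\mathcal K$ is realized by $\mathcal H$. A tree of depth $L+1$ shattered by $\mathcal K$ would therefore be shattered by $\mathcal H$.

(b) We show by induction that, if $f\in\mathcal K_i$ and $|W|\le L+1-i$, then $\{h\in\mathcal H:h=f\text{ on }W\}$ has Littlestone dimension at least $i$. For $i=0$, this set contains $f$.

Now let $f$ be a center of $F\subseteq\mathcal K_i$, and let $|W|\le L-i$. Since $|W|\le s/2$, more than half of the members of $F$ agree with $f$ on $W$. So two distinct members do, and they differ at some $x$. The induction hypothesis, applied to each of them on $W\cup\{x\}$, gives dimension at least $i+1$.

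The case $i=L+1$ and $W=\emptyset$ shows that $\mathcal K_{L+1}$ is empty.

(c) We show that a finite set $F$ of Littlestone dimension at most $r$, with $|F|\ge2s^r$, contains a subset that has a center. For $r=0$, there is no such set. For $r\ge1$, suppose that the pointwise majority of $F$ is not a center. Then some $x$ splits $F$ into two parts, each of size at least $|F|/s\ge2s^{r-1}$. One of the parts has dimension at most $r-1$, and the induction hypothesis applies to it. ∎

### C.2 Short triangular expansions

A *cylinder of width $w$* is a subset of $\{0,1\}^{\mathcal X}$ defined by prescribing the values at $w$ or fewer inputs. We identify a cylinder with its indicator function. Let $a=2s^L$ and $w_i=4^{L-i}a$ for $-1\le i\le L$. A cylinder is *$i$-admissible* if it has width $w_i$ and contains no member of any $\mathcal K_j$ with $j>i$.

Call a pair $(f,i)$, with $f\in\mathcal K_i$, *isolated* if some cylinder of width $2w_i$ contains $f$, no other member of $\mathcal K_i$, and no member of any $\mathcal K_j$ with $j>i$. For each isolated pair, fix one such cylinder $U_{f,i}$. The same choice is used in all the expansions below.

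**Lemma 11.** *Every cylinder of width $a$ coincides on $\mathcal K$ with a linear combination of at most $s^{3(L+1)^2}$ of the functions $U_{f,i}$.*

*Proof.* We show by induction on $i$ that each $i$-admissible cylinder has such an expansion with at most $n_i$ terms, where
$$n_{-1}=0,\qquad 1+n_i=4aw_i(1+n_{i-1}).$$
A $(-1)$-admissible cylinder vanishes on $\mathcal K$, which gives the base case.

Let $C$ be $i$-admissible with $i\ge0$, and let $F=C\cap\mathcal K_i$. If $F$ is empty, then $C$ is $(i-1)$-admissible and we are done, so suppose that it is not. A center of a subset of $F$ would take all the values prescribed by $C$, and so would lie in $C\cap\mathcal K_{i+1}$. This set is empty, so Lemma 10(c) gives $|F|<a$.

Split $C$ repeatedly, each time at an input on which two members of $F$ in the current part differ. This partitions $C$ into cylinders $C_f$, $f\in F$, with $C_f\cap\mathcal K_i=\{f\}$. Each has width $w_i+a\le2w_i$. Hence every pair $(f,i)$ with $f\in F$ is isolated, and
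$$C=\sum_{f\in F}\Big[U_{f,i}+(C_f\setminus U_{f,i})-(U_{f,i}\setminus C_f)\Big].$$
Neither set difference contains a member of any $\mathcal K_j$ with $j\ge i$. Partition each difference according to the first violated constraint of the cylinder being removed. This gives at most $2w_i$ cylinders of width $4w_i=w_{i-1}$, all of them $(i-1)$-admissible. So $C$ has an expansion with at most $(a-1)(1+4w_in_{i-1})\le n_i$ terms.

By Lemma 10(b), every cylinder of width $a$ is $L$-admissible. Finally, $4aw_i\le4^{L+2}s^{2L}\le s^{3(L+1)}$ for $0\le i\le L$, so $n_L\le s^{3(L+1)^2}$. ∎

### C.3 The scheme

For $I\subseteq\mathcal X$ with $|I|\le d$, the monomial $g_I(f)=\prod_{x\in I}f(x)$ is a cylinder of width $d\le a$. Fix an expansion of $g_I$ as in Lemma 11. Let $F_I^m$ be the set of all $f$ such that some $U_{f,i}$ occurs in it.

**Lemma 12.** *For every $W\subseteq\mathcal X$ with $|W|\le m$ and every $h\in\mathcal H$, there are $I\subseteq W$ with $|I|\le d$ and $f\in F_I^m$ such that $f=h$ on $W$.*

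*Proof.* Let $\Phi(f)$ be the indicator that $f=h$ on $W$. It is a multilinear polynomial in the values $f(x)$, $x\in W$.

For each $J\subseteq W$ of size $d+1$, some pattern $v\in\{0,1\}^J$ is not realized by $\mathcal H$. By Lemma 10(a), it is not realized by $\mathcal K$ either. Thus $\prod_{x\in J}(f(x)-1+v_x)=0$ on $\mathcal K$, which expresses $g_J$ through monomials of lower degree. Repeating this reduction gives, on $\mathcal K$,
$$\Phi=\sum_{I\subseteq W,\ |I|\le d}c_I\,g_I.$$

Substitute the fixed expansions and collect terms, to obtain $\Phi=\sum c_{f,i}U_{f,i}$ on $\mathcal K$. Since $\Phi(h)=1$, some coefficient is nonzero. Choose a pair $(f,i)$ with $c_{f,i}\ne0$ and $i$ as large as possible.

Every other term with a nonzero coefficient vanishes at $f$. Indeed, $U_{f',j}$ contains no member of $\mathcal K_i$ if $j<i$, and its only member in $\mathcal K_i$ is $f'$ if $j=i$. Therefore $\Phi(f)=c_{f,i}\ne0$, so $f=h$ on $W$. Since $c_{f,i}\neq0$, the term $U_{f,i}$ occurs in the expansion of some $g_I$ with $I\subseteq W$, and so $f\in F_I^m$. ∎

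Given $d$ examples, the sampler proceeds as follows.

1. Draw $m\ge1$ with probability $1/(m(m+1))$.
2. Draw a uniformly random subset of the $d$ positions, and let $I$ be the set of their inputs.
3. Draw $f$ uniformly from $F_I^m$ and output $h\sim\pi_f$. If $F_I^m$ is empty, output a fixed hypothesis.

Let $S$ have size $m\ge d$, and let $h\in\mathcal H$. By Lemmas 10(a), 11 and 12, a draw from $B_S$ agrees with $h$ on all inputs of $S$ with probability at least
$$m^{-d}\cdot\frac1{m(m+1)}\cdot2^{-d}\cdot s^{-3(L+1)^2}\cdot\frac12\ \ge\ e^{-b(m)}.$$
Theorem 2 now gives $N(\mathcal H)\le d$.

### C.4 Lower bound

Let $\mathcal X$ be the disjoint union of the planes $\mathbb F_q^2$ over all primes $q>d$. Let $\mathcal H$ consist of the indicators of graphs of polynomials of degree less than $d$, each within one plane. Interpolation shows that $d$ points of one plane with distinct first coordinates are shattered. Any $d$ distinct positive points determine the hypothesis, so the Littlestone dimension is at most $d$. Both dimensions therefore equal $d$.

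Suppose that a proper PAC learner is monotone from $d-1$. Fix $n\ge d$ at which its excess risk is at most $1/2$ for every distribution. For a polynomial $P$ of degree less than $d$ over $\mathbb F_q$, let $\mu_P$ be uniform on its graph. If all labels are $1$, the optimal risk is zero, so the output satisfies $\mathbb E[h(x)]\ge1/2$ for an independent $x\sim\mu_P$. Lemma 5, with $\mu=\mu_P$, gives
$$\mathbb E_{x\sim\mu_P}[a_{d-1}(x)]\ge2^{-n-1}.$$

Now draw $P$ uniformly, and write $x=(t,P(t))$. With probability at most $(d-1)/q$, the value $t$ is the first coordinate of one of the $d-1$ training inputs. Otherwise, $P(t)$ is uniform given the training sample and $t$. Each hypothesis contains at most one point of this plane with first coordinate $t$. So the left-hand side has average at most $d/q$ over $P$, which is a contradiction for $q>d\,2^{n+1}$. ∎

## Appendix D. Proof of the burn-in of definable losses (Theorem 4)

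We use the following standard facts about o-minimal expansions of the real field (van den Dries, 1998).

- Definable maps are Borel, and definable families of sets have finite VC dimension.
- Each definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family of such sets, the number of boundary points is uniformly bounded.

We also use the uniform bound on growth of van den Dries and Miller (1996). For every definable real function $g(v,t)$, where $v$ is a tuple and $t\in\mathbb R$, there is a definable $\psi\colon\mathbb R\to\mathbb R$ such that, for each $v$, $|g(v,t)|<\psi(t)$ for all sufficiently large $t$.

### D.1 Curves into an intersection

**Lemma 13.** *Let $(V_{e,w})$ be a definable family of subsets of $(0,1)^p$, indexed by tuples $e$ and $w$. There are finitely many definable maps $\gamma_1,\dots,\gamma_C$ with the following property. If $W$ is finite and nonempty and $\bigcap_{w\in W}V_{e,w}\ne\emptyset$, then there are $c\le C$ and $w_1,\dots,w_p\in W$ such that*
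$$\gamma_c(e,w_1,\dots,w_p,t)\in\bigcap_{w\in W}V_{e,w}\quad\text{for all sufficiently large }t.$$

*Proof.* We use induction on $p$. The case $p=0$ is trivial.

For $\theta\in(0,1)^{p-1}$, let $V_{e,w}(\theta)\subseteq(0,1)$ be the fiber in the last coordinate. Let $\beta_i(e,w,\theta)$ be its $i$-th boundary point in $\mathbb R$, when it exists. The index $i$ ranges over a fixed finite set.

Take a $\theta$ over which the fibers, for $w\in W$, have a common point. The infimum $\beta$ of their intersection is a boundary point of some fiber, so $\beta=\beta_i(e,w_1,\theta)$ for some $i$ and $w_1\in W$. The intersection contains either

- (I) the point $\beta$, or
- (II) a nonempty open interval with left endpoint $\beta$.

For each $i$ and each of the two cases, define $V'_{(e,w_1),w}$ as the set of $\theta$ such that $\beta_i(e,w_1,\theta)$ exists and $V_{e,w}(\theta)$ contains this point, in case (I), or such an interval, in case (II). These are finitely many definable families. For one of them, the intersection over $w\in W$ is nonempty. By induction, $p-1$ further members of $W$ specify a curve $\gamma'(t)$, from a fixed finite collection of definable maps, that eventually lies in this intersection. Write $\beta(t)=\beta_i(e,w_1,\gamma'(t))$.

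In case (I), take $\gamma(t)=(\gamma'(t),\beta(t))$.

In case (II), let $\delta_w(t)$ be the supremum of the $\delta\le1$ with $(\beta(t),\beta(t)+\delta)\subseteq V_{e,w}(\gamma'(t))$. For $w\in W$, it is eventually positive. The function $1/\delta_w(t)$, set to $1$ where undefined, is definable in $(e,w,w_1,\dots,w_p,t)$. Let $\psi$ be its uniform bound on growth, and take $\gamma(t)=(\gamma'(t),\beta(t)+1/\psi(t))$. For each $w\in W$, we eventually have $0<1/\psi(t)<\delta_w(t)$, as required.

Wherever these maps are undefined, we extend them by a constant. ∎

### D.2 The scheme

After a definable change of variables, we may assume that $\mathcal H\subseteq(0,1)^p$. Apply Lemma 13 to the family
$$V_{e,(z,r)}=\{h\in\mathcal H:|\ell(h,z)-r|\le e\}.$$
For each $c\le C$, define
$$\tau_c(e,w_1,\dots,w_p,w)=1+\sup\big(\{0\}\cup\{t:\gamma_c(e,w_1,\dots,w_p,t)\notin V_{e,w}\}\big)$$
when this is finite, and set $\tau_c=0$ otherwise. Let $f_c(e,w_1,\dots,w_{p+1})$ be the value of $\gamma_c$ at $t=\tau_c(e,w_1,\dots,w_{p+1})$. In the situation of Lemma 13, choose $w_{p+1}\in W$ to maximize $\tau_c$. Then $f_c(e,w_1,\dots,w_{p+1})$ lies in $\bigcap_{w\in W}V_{e,w}$.

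Let $k=p+1$. Given $k$ examples, the sampler draws $m\ge1$ with probability $1/(m(m+1))$. It then draws, uniformly and independently, a map $\sigma\colon\{1,\dots,k\}\to\{1,\dots,k\}$, values $r_1,\dots,r_k\in\{0,\frac1{2m},\dots,1\}$, and an index $c\le C$. It outputs
$$f_c\big(\tfrac1{4m},(z_{\sigma(1)},r_1),\dots,(z_{\sigma(k)},r_k)\big)$$
if this point lies in $\mathcal H$, and a fixed hypothesis otherwise.

Given $S$ of size $m\ge k$ and $h\in\mathcal H$, pair each $z_i$ with a grid value nearest to $\ell(h,z_i)$, and let $W$ be the set of these pairs. For $e=1/(4m)$, the intersection of the sets $V_{e,w}$ contains $h$. Each of its members has losses within $1/(2m)$ of those of $h$ on $S$. A draw from $B_S$ lies in it with probability at least
$$\frac{1}{m(m+1)\,C\,\big(mk(2m+1)\big)^k}\ge\frac{1}{C\,(3m)^{3p+5}}.$$
The loss has finite pseudo-dimension, so $u(t)\to0$, and Theorem 2 gives $N(\mathcal H)\le p+1$.

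### D.3 Lower bound

Let the inputs be the open boxes in $(0,1)^p$, encoded by their endpoints, and let $h_\theta(x)=\mathbf 1[\theta\in x]$ for $\theta\in(0,1)^p$. For $v\in(0,1/2)^p$ and $\delta\in(0,1/2)$, let $\mu$ be uniform on the $2p$ boxes
$$\{\theta:\theta_i>v_i\},\qquad\{\theta:\theta_i<v_i+\delta\},\qquad 1\le i\le p.$$
Let $x^*$ be their intersection, which is itself an input.

Suppose that a proper PAC learner is monotone from $p$. Fix $n\ge p$ at which its excess risk is at most $1/(4p)$ for every distribution. If all labels are $1$, the optimal risk is zero, and each $\theta\notin x^*$ has risk at least $1/(2p)$. So the output lies in $x^*$ with probability at least $1/2$. By Lemma 5,
$$a_p(x^*)\ge2^{-n-1}\quad\text{for all }v\text{ and }\delta. \tag{4}$$

Now draw $v$ uniformly. Condition on the labels of the $p$ training examples, and on which of the $2p$ boxes each example is. There are finitely many possibilities, and their probabilities do not depend on $v$ or $\delta$.

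If some coordinate $i$ is not represented, then the output is independent of $v_i$. It lies in $x^*$ with probability at most $2\delta$.

Otherwise, each coordinate is represented exactly once. The sample is then described by a vector $c=v+\delta\sigma$, for a fixed $\sigma\in\{0,1\}^p$, and $c$ has density at most $2^p$. Let $Q_c$ be the law of the output given $c$, which does not depend on $\delta$. The output lies in $x^*$ with probability at most
$$2^p\int_{(0,1)^p}Q_c\big(0<|\theta_1-c_1|<\delta\big)\,dc.$$
This tends to zero as $\delta\to0$, by dominated convergence.

Hence the average of $a_p(x^*)$ over $v$ tends to zero with $\delta$, contradicting (4). ∎

## Appendix E. Proof of the necessity results (Theorems 6 and 7)

### E.1 Classes with private points

Theorem 2 gives $N(\mathcal H)\le\kappa(\mathcal H)$. Conversely, let $A$ be a proper PAC learner that is monotone from $k$. The class is countable, since its members have distinct private points. Lemma 5, applied at these points, shows that the law of the output under $D_\mu$ is the same for all $n\ge k$.

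Choose a non-decreasing sequence $n(m)\ge k$ such that the excess risk with $n(m)$ examples is always at most $1/(2m)$. Fix a sample $S$ of size $m\ge\max(k,1)$ and $h\in\mathcal H$. Let $\mu$ be the empirical distribution of the inputs of $S$, and let $G$ be the set of hypotheses that agree with $h$ on them.

With $n(m)$ examples drawn from $\mu$ and labeled by $h$, the output lies in $G$ with probability at least $1/2$. Under $D_\mu$, this probability is at least $2^{-n(m)-1}$, and it is the same with only $k$ examples. So there is a $k$-tuple of inputs of $S$, possibly with repetitions, on which $A$ with uniform labels outputs a member of $G$ with at least that probability.

Define $B$ as follows: draw $k$ inputs with replacement from the $k$ given examples, attach uniform labels, and run $A$. Under $B_S$, the tuple above is used with probability at least $m^{-2k}$. Thus $B$ is a $k$-point scheme with code length $(n(m)+1)\ln2+2k\ln m$. ∎

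### E.2 Arbitrary bounded losses

We use the following theorem of Kuratowski (1951). A set $Y$ has cardinality at most $\aleph_k$ if and only if there is a map $c$, from $k$-element subsets of $Y$ to countable subsets of $Y$, such that every $(k+1)$-element set $F\subseteq Y$ has an element $y\in c(F\setminus\{y\})$.

**Sufficiency.** Suppose that $2^{\aleph_0}\le\aleph_k$, and take such a map for $Y=\mathcal Z$. For $|I|\le k$, let $\bar c(I)$ be the closure of $I$ under $c$, which is countable. From any finite set $W$ with more than $k$ elements, we can remove an element lying in the image of $k$ others. Repeating this shows that every finite $W$ has a subset $I$ with $|I|\le k$ and $W\subseteq\bar c(I)$.

For each finite $W$, choose a countable set $\Lambda(W)\subseteq\mathcal H$ whose loss vectors on $W$ are dense among those of $\mathcal H$. Let $B(z_1,\dots,z_k)$ give positive mass to every member of every $\Lambda(W)$ with $W\subseteq\bar c(\{z_1,\dots,z_k\})$ finite. There are only countably many such hypotheses.

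Fix $D$ and $\epsilon>0$, and let $G=\{h:\mathcal E_D(h)\le\mathcal E_D^*+3\epsilon\}$. Choose a nonempty finite subset $W$ of the support of $D$ with mass at least $1-\epsilon$. Then $\Lambda(W)$ meets $G$. With positive probability, the first $k$ examples form a set whose closure contains $W$. Therefore
$$\alpha=\mathbb E[B(z_1,\dots,z_k)(G)]>0.$$

Run the learner of Section 3 with $m_j=T_j$ and $\eta_j=1/(2\sqrt{T_j})$. It is monotone from $k$ by Theorem 2. The bounded U-statistic $B_{S_j}(G)$ converges in probability to $\alpha$. So, with probability tending to one, stage $j$ has $\ln(1/q_0(G))\le j+\ln(2/\alpha)$. Lemma 9 gives $\limsup_jR_j\le\mathcal E_D^*+3\epsilon$. Since $\epsilon$ is arbitrary, the learner is consistent.

**Necessity.** Let $\mathcal F$ be the family of nonempty finite subsets of $\mathbb R$, and let $\mathcal X$ be the disjoint union of $\mathbb R$ and $\mathcal F$. For $F\in\mathcal F$, define
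$$h_F(x)=\frac{\mathbf 1[x\in F]}{\sqrt{|F|}}\quad(x\in\mathbb R),\qquad h_F(F')=\mathbf 1[F'=F]\quad(F'\in\mathcal F).$$
Use the loss $|h(x)-y|=y+(1-2y)h(x)$ on $\mathcal X\times\{0,1\}$. This space has the cardinality of $\mathbb R$, so we may identify the two.

Each $h_F$ has norm $\sqrt2$ in the Hilbert space $\ell^2(\mathcal X)$. An average of $m$ i.i.d. unit vectors is at expected distance at most $1/\sqrt m$ from its mean. By the Cauchy–Schwarz inequality, $u(t)\le(1/2+\sqrt2)/\sqrt t\le2/\sqrt t$.

Let $A$ be consistent and monotone from $k$. Fix $F\in\mathcal F$ with $|F|=k+1$, and let $\mu$ be uniform on $F$. If all labels are $1$, the risk of $h_{F'}$ is
$$1-\frac{|F\cap F'|}{|F|\sqrt{|F'|}}.$$
The ratio $|F\cap F'|/\sqrt{|F'|}$ equals $\sqrt{k+1}$ for $F'=F$. For every other $F'$, it is at most $\max\{\sqrt k,\ (k+1)/\sqrt{k+2}\}$, which is strictly smaller. By consistency, $A$ outputs $h_F$ with positive probability for some $n\ge k$. Lemma 5, applied at the input $F$, gives $a_k(F)>0$. So $A$ outputs $h_F$ with positive probability on some sample of $k$ examples with inputs in $F$.

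For a $k$-element set $I\subseteq\mathbb R$, let $c(I)$ be the union of all $F'$ such that $A$ outputs $h_{F'}$ with positive probability on some sample in $(I\times\{0,1\})^k$. This set is countable. We have shown that every $(k+1)$-element set $F$ satisfies $F\subseteq c(I)$ for some $k$-element subset $I\subseteq F$. Kuratowski's theorem gives $2^{\aleph_0}\le\aleph_k$. ∎
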